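# A SHORT PROOF OF FINITE-SAMPLE CONVERGENCE AND GENERALIZATION IN TRANSFORMER DDPMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem states that gradient descent trains a one-layer Transformer denoiser on Gaussian mixture data to the empirical oracle risk, with a generalization gap of order $dM/N$. We give a short proof that never locates the limit of the parameters. After one iteration, the parameters stay in a convex region where the loss is a polynomial up to an exponentially small error. One gradient-domination inequality then bounds the training loss, and the gap follows from two comparisons. We also show that the theorem as printed is false in three boundary regimes, so we prove a corrected statement. It covers every choice of nonempty mode counts and adds two side conditions, neither of which can be deleted. Both disappear if the loss is averaged over the diffusion noise and the inverse variances start nonnegative.

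## 1 INTRODUCTION

A Denoising Diffusion Probabilistic Model (DDPM) learns to recover clean samples from noisy copies (Ho et al., 2020). With finitely many samples, its training loss can fall below anything achievable on fresh data. Anonymous (2027), cited below as [A], quantifies this effect for a softmax-attention denoiser trained on $N$ samples from $M$ Gaussian modes in $\mathbb R^d$. Theorem 1 of [A] bounds the training loss reached by gradient descent and gives the order of the generalization gap.

Its proof, the only one we know of, occupies Eqs. (61)–(120) of [A]. It expands each gradient into signal and error terms, follows every parameter to an approximate limit, and evaluates both risks there. This raises a question:

*Can the two risk bounds be proved without finding the limit of gradient descent?*

| Step | Proof in [A] | This paper |
|---|---|---|
| Gradient in $\lambda_t$ | Main term and four error terms | Gradient of a polynomial |
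| Modes with one sample | A second lemma | No separate case |
| Convergence | A limit for each parameter | One inequality for the loss |
| Generalization gap | Both risks expanded at the limit | Two comparisons |

Table 1: Comparison of the two proofs.

### 1.1 Main Contributions

1. **A short, self-contained proof.** The argument uses one concentration event, one invariant convex set, and one gradient inequality. Its only external inputs are three standard Gaussian tail bounds.
2. **Steps that were missing.** We handle negative initial values of $\lambda_t$, the persistence of correct attention, and the sampled noise in the prototype gradient. We also keep every error below the gap, which can be much smaller than $d\epsilon$.
3. **A corrected statement.** Three counterexamples show why the printed theorem needs amendment. They play no role in the proof.

### 1.2 Related Works

**Diffusion models on Gaussian mixtures.** The model and the two target bounds are from [A], as is the idea of approximating attention by the true labels. Shah et al. (2023) compare warm-started DDPM training with gradient EM. Buchanan et al. (2025) estimate the training losses of denoisers of this form, and Yang et al. (2026) derive local linear convergence in a hard-assignment regime. The oracle risk as a lower bound on the population risk comes from Li et al. (2026). George et al. (2025) compare sampled and averaged noise for random features. Wu & Cao (2026) analyze an overparameterized softmax network on a single Gaussian.

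**Nonconvex optimization.** Linear convergence from gradient domination is due to Polyak (1963); see also Karimi et al. (2016). Segol & Nadler (2021) show that EM converges from within half the separation between means, which is also the radius used here.

## 2 PROBLEM FORMULATION

**Data distribution.** The labels $Y_1,\dots,Y_N$ are independent and uniform on $[M]$. Given the labels, the samples $x_0^n\sim\mathcal N(\mu_{Y_n},\rho^2I_d)$ are independent, and $\mu_i^\top\mu_j=d\delta_{ij}$. Mode $m$ has $N_m$ samples, with mean $\bar\mu_m$. Put
$$\hat\rho^2=\frac1{dN}\sum_n\|x_0^n-\bar\mu_{Y_n}\|^2,\qquad K=\frac{N_{\max}}{N_{\min}}.$$

**Learning model.** The noise schedule satisfies $\bar\alpha_t\in[\underline\alpha,1-\underline\alpha]$ for $t\in[T]$, where $\underline\alpha>0$ is a constant. With parameters $\Theta=((\lambda_t)_t,(z_m)_m)$, the denoiser is
$$f(\Theta;x,t)=\frac{1-\lambda_t(1-\bar\alpha_t)}{\sqrt{\bar\alpha_t}}\,x+(1-\bar\alpha_t)\lambda_t\sum_jb_jz_j,\qquad b_j\propto e^{-\lambda_t\|x-\sqrt{\bar\alpha_t}z_j\|^2/2},$$
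where $\sum_jb_j=1$.

**Training objective and algorithm.** Independent noises $\boldsymbol\epsilon_t^n\sim\mathcal N(0,I_d)$ are drawn once, and
$$L(\Theta)=\frac1{2NT}\sum_{t,n}\big\|f(\Theta;\sqrt{\bar\alpha_t}x_0^n+\sqrt{1-\bar\alpha_t}\,\boldsymbol\epsilon_t^n,t)-x_0^n\big\|^2.$$
Gradient descent updates all parameters simultaneously, with step sizes $\eta_\lambda$ and $\eta_z$. The values $\lambda_t^{(0)}\sim\mathcal N(0,1/d)$ are drawn independently.

**Generalization.** The population risk $\bar L$ is the expected loss on a fresh sample with fresh noise. Define
$$\sigma_t^2=\frac{1-\bar\alpha_t}{\bar\alpha_t},\qquad \phi(x)=\frac1{2T}\sum_t\min_v\big[(1-v)^2\sigma_t^2+v^2x\big]=\frac1{2T}\sum_t\frac{\sigma_t^2x}{\sigma_t^2+x}.$$
The oracle risk $d\phi(\rho^2)$ is the least risk of a denoiser that is told the label. The empirical oracle risk is $\hat R=d\phi(\hat\rho^2)$.

## 3 MAIN THEORETICAL RESULTS

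### 3.1 Finite-Sample DDPM Training and Generalization

**Assumption 1.** *For a constant $r_0\in[0,\sqrt2/2)$, we have $\|z_m^{(0)}-\bar\mu_m\|\le r_0\sqrt d$ for all $m$. Given the labels, $(\bar\mu_m,z_m^{(0)})_m$ is independent of the residuals $x_0^n-\bar\mu_{Y_n}$ and the noises.*

Independence is used implicitly in [A, Eq. (65)]. Our formulation allows data-independent prototypes, exact empirical means, and independent perturbations of those means.

**Theorem 1.** *Fix $\rho,r_0,\underline\alpha$. For all sufficiently small constants $\theta_\lambda,\theta_z>0$, there are constants $C_*,C',c'>0$ with the following property. Let $\epsilon,\delta\in(0,1)$ and $\ell=\log(2NT/\delta)$. Condition on the labels, and suppose that Assumption 1 holds and*

- *(i) $d\ge C_*\max\{N/M^2,\ M\epsilon^{-2}\}\,\ell$;*
- *(ii) $N_m\ge1$ for all $m$;*
- *(iii) $\eta_\lambda=\theta_\lambda T\bar\alpha_T/d$ and $\eta_z=\theta_zN/N_{\max}$;*
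- *(iv) $S\ge C_*K\log(d/\epsilon)$;*
- *(v) $TN_{\min}\ge C_*$;*
- *(vi) $d\ge C_*M^2\ell^3$.*

*Then, with probability at least $1-\delta$,*
$$L(\Theta^{(S)})\le\hat R+d\epsilon,\tag{1}$$
$$c'\,\frac{\rho^2dM}{N}\ \le\ \bar L(\Theta^{(S)})-L(\Theta^{(S)})\ \le\ C'\,\frac{\rho^2d}{M}\sum_m\frac1{N_m}.\tag{2}$$

**Mode counts.** The proof in [A] treats the counts as equal in its Eqs. (96)–(97). Whenever $K=O(1)$, conditions (iii) and (iv) read $\eta_z\asymp M$ and $S\gtrsim\log(d/\epsilon)$. Since $\ell\le d$, bound (2) is then the printed conclusion
$$\bar L-L=\Theta\big(\rho^2(dM+\log(MT/\delta))/N\big).$$
We have $K=1$ when $N=M$. Chernoff's bound gives $K\le3$ with probability $1-\delta$ when $N\ge12M\log(2M/\delta)$.

**Step sizes and dimension.** The printed theorem bounds the step sizes only from above, but its iteration count requires lower bounds too. The factor $T$ inside $\ell$ is also used in [A, Eq. (103)].

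**The two added conditions.** Condition (v) holds for all counts, including $N_m=1$, once $T$ exceeds a constant. Condition (vi) follows from (i) once $\epsilon\le1/(\sqrt M\,\ell)$.

Each controls an effect that [A] leaves out. Its Eq. (95) omits the sample mean of the noise, and its attention estimate (67) needs $\lambda_t>0$. Without these effects, conditions (i)–(iv) suffice.

**Proposition 1.** *(a) If $L$ is replaced by its expectation over the noises, condition (v) can be deleted. (b) For either loss, if each $\lambda_t^{(0)}$ is replaced by $|\lambda_t^{(0)}|$, condition (vi) can be deleted.*

**Proposition 2.** *For the algorithm of Section 2, Theorem 1 becomes false if (a) condition (v) is deleted, (b) condition (vi) is deleted, or (c) the upper bound in (2) is replaced by $O(\rho^2dM/N)$ for all counts. Each example also contradicts Theorem 1 of [A] as printed.*

### 3.2 Proof Idea, Technical Novelty, and Limitations

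**Proof idea.** Replacing attention by the true labels turns the loss into a polynomial $H$. The replacement is exponentially accurate on a convex region. Each prototype update is a convex combination of two points of that region, so the prototypes stay inside. There, $H-Q\lesssim\|\nabla H\|^2$, where $Q$ is the best value of $H$ with the prototypes fixed at the empirical means. The descent inequality then gives (1).

The lower bound in (2) follows because no denoiser beats the oracle on fresh data. For the upper bound, we compare both risks with one quantity that cancels.

**Technical novelty.** The tools are classical. The saving comes from proving gradient domination relative to the explicit level $Q$, which need not be the minimum of $H$. As a result, we never need the limit of $\lambda_t$.

**Limitations.** We do not claim that the thresholds in (v) and (vi), or the factor $K$ in (iv), are sharp. As in [A], the prototypes need a warm start and the constants depend on the range of the noise schedule.

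## 4 CONCLUSION

The training and generalization bounds of [A] follow from an invariant convex region and one gradient inequality. The argument also shows where sampled noise, negative initial inverse variances, and unequal counts matter. Finding the exact thresholds for these effects remains open.

---

Appendices A–C contain the whole proof of Theorem 1. Appendix D proves the two propositions.

## A PRELIMINARIES

**Notation.** Write $\langle x,y\rangle=x^\top y/d$, $|x|^2=\langle x,x\rangle$, and $p_m=N_m/N$. The symbols $\mathbb E_t$ and $\mathbb E_n$ denote uniform averages over the indices.

Constants $C,c$ and $O(\cdot)$ depend only on $\rho,r_0,\underline\alpha$. Primed constants may also depend on $\theta_\lambda,\theta_z$. We choose $C_*$ last.

The symbol $\mathrm{negl}$ denotes a quantity of size at most $C'e^{-c'd}$. Orthogonality gives $M\le d$, so (i) gives $N\le d^3$. Hence $\mathrm{negl}$ absorbs factors polynomial in $d,M,N$. With $\omega=\sqrt{\ell/d}$ and $\Delta=\omega/\sqrt N$, condition (i) also gives
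$$\omega\sqrt M\le C_*^{-1/2},\qquad d^{-2}\le\Delta\le C_*^{-1/2}\min\{\epsilon,M/N\}.\tag{3}$$

**Change of variables.** Put
$$v_t=(1-\bar\alpha_t)\lambda_t,\qquad u_m=z_m-\bar\mu_m,\qquad \xi_n=x_0^n-\bar\mu_{Y_n},\qquad e_{tn}=\sigma_t\boldsymbol\epsilon_t^n.$$
For a pair $(t,n)$, let $y=x_0^n+e_{tn}$ and $\bar z=\sum_jb_jz_j$. Then
$$F:=L/d=\tfrac12\mathbb E_{t,n}|r|^2,\qquad r=e_{tn}+v_t(\bar z-y),\qquad b_j\propto e^{-dv_t|y-z_j|^2/(2\sigma_t^2)}.$$
We take gradients with respect to the norm $\|(v,u)\|_*^2=\mathbb E_tv_t^2+\sum_mp_m|u_m|^2$. Thus $\nabla_t=T\partial_{v_t}$ and $\nabla_m=(d/p_m)\partial_{u_m}$. Gradient descent becomes
$$v_t^+=v_t-h_t\nabla_tF,\qquad u_m^+=u_m-k_m\nabla_mF,$$
where $h_t=\theta_\lambda\bar\alpha_T(1-\bar\alpha_t)^2$ and $k_m=\eta_zp_m\in[\theta_z/K,\theta_z]$.

**The polynomial loss.** Let $H$ be $F$ with $\bar z$ replaced by $z_{Y_n}$. Let $\bar e_{tm}$ be the mean of $e_{tn}$ over mode $m$, and define
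$$q_t(v)=\tfrac12\mathbb E_n|(1-v)e_{tn}-v\xi_n|^2,\qquad w_m=\mathbb E_t\,v_t(1-v_t)\bar e_{tm},$$
$$V=\mathbb E_tv_t^2,\qquad U=\sum_mp_m|u_m|^2,\qquad Q=\mathbb E_t\min_vq_t(v).$$
The $\xi_n$ sum to zero within each mode, so
$$H=\mathbb E_tq_t(v_t)+\sum_mp_m\Big(\tfrac V2|u_m|^2+\langle w_m,u_m\rangle\Big),\tag{4}$$
$$\nabla_mH=Vu_m+w_m,\qquad \nabla_tH=q_t'(v_t)+v_tU+(1-2v_t)\sum_mp_m\langle\bar e_{tm},u_m\rangle.\tag{5}$$

**The region.** Let $\mathcal Z$ be the set of all $\xi_n$ and $e_{tn}$. Put
$$\gamma=\tfrac12\big(\tfrac1{\sqrt2}-r_0\big),\qquad r_1=r_0+\gamma,\qquad \tau=\tfrac1{32}\min\{\gamma^2,\underline\alpha\},\qquad \underline v=\tfrac12\min_th_t\sigma_t^2\ge c'.$$
Define the convex sets
$$\mathcal U=\{u:\ |u|\le r_1,\ \ |\langle u,\zeta\rangle|\le\tau\text{ for all }\zeta\in\mathcal Z\},\qquad \Omega=[\underline v,2]^T\times\mathcal U^M.$$

**Lemma 1 (Concentration).** *With probability at least $1-\delta$, the following hold for all indices and all $\zeta\in\mathcal Z$.*

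- *(a) $|\zeta|\le C$ and $|\bar\mu_m-\mu_m|^2\le C/N_m$. For $j\ne m$, $|\bar\mu_m-\bar\mu_j|\ge\sqrt2-C\omega$.*
- *(b) The numbers $v_t^{(0)}$, $\langle\zeta,\bar\mu_m\rangle$ and $\langle\zeta,u_m^{(0)}\rangle$ are $O(\omega)$.*
- *(c) $\hat\rho^2=\rho^2(1-M/N)+O(\Delta)$. The coefficients of $q_t$ are within $O(\Delta)$ of those of $\frac12[(1-v)^2\sigma_t^2+v^2\hat\rho^2]$.*
- *(d) $\mathbb E_t\langle\bar e_{tm},x\rangle^2\le\kappa_m^2|x|^2$ for every $x$, where $\kappa_m^2=C(T^{-1}+d^{-1})/N_m$.*

We work on this event from now on. By (d) and Cauchy–Schwarz, $|w_m|\le2\kappa_m$ on $\Omega$. Conditions (i) and (v) give $\kappa:=\max_m\kappa_m=O(C_*^{-1/2})$.

**Lemma 2 (Invariance).** *On $\Omega$, distinct prototypes satisfy $|z_m-z_j|\ge\gamma$. Moreover, $F-H$ and every block of $\nabla F-\nabla H$ are $\mathrm{negl}$ there. Every iterate with $s\ge1$ lies in $\Omega$, and*
$$|u_m^{(s)}|\le(1-k_m\underline v^2)^{s-1}+C'\kappa_m.\tag{6}$$

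**Lemma 3 (Gradient domination).** *On $\Omega$, the Hessian of $H$ has norm at most $C$, and $H-Q\le C'\|\nabla H\|_*^2$.*

## B PROOF OF THE MAIN THEOREM

**Training loss.** Let $D$ be the diagonal operator with entries $h_t$ and $k_m$. By Lemma 2, the segment between consecutive iterates lies in $\Omega$ for $s\ge1$. For small $\theta_\lambda,\theta_z$, the Hessian bound gives
$$H^+\le H-\langle\nabla H,D\nabla F\rangle_*+\tfrac12\langle\nabla F,D\nabla F\rangle_*=H-\tfrac12\|D^{1/2}\nabla H\|_*^2+\tfrac12\|D^{1/2}(\nabla F-\nabla H)\|_*^2.$$
Since $D\succeq(c'/K)I$, Lemmas 2 and 3 yield
$$H^+-Q\le(1-c'/K)(H-Q)+\mathrm{negl}.$$
As $H\le C$ on $\Omega$, condition (iv) gives $F\le Q+d^{-2}$ at iteration $S$. Evaluating $q_t$ at $\sigma_t^2/(\sigma_t^2+\hat\rho^2)$ and using Lemma 1(c) gives $Q\le\phi(\hat\rho^2)+C\Delta$. Therefore
$$F\le\phi(\hat\rho^2)+C\Delta,\tag{7}$$
and (1) follows from (3).

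**Lower bound on the gap.** Every denoiser has $\bar L/d\ge\phi(\rho^2)$. Lemma 1(c) and (3) give $\rho^2-\hat\rho^2\ge\rho^2M/(2N)$. Since $\phi'\ge c$ on $[0,\rho^2]$, bounds (7) and (3) give
$$\bar L/d-F\ge c(\rho^2-\hat\rho^2)-C\Delta\ge c'\rho^2M/N.$$

**Upper bound on the gap.** We compare both risks with
$$J=\tfrac12\mathbb E_t\big[(1-v_t)^2\sigma_t^2+v_t^2\rho^2\big].$$
Completing the square in (4) and using Lemma 1(c),(d) gives
$$F\ge\mathbb E_tq_t(v_t)-\sum_m\frac{p_m|w_m|^2}{2V}-\mathrm{negl}\ge J-C'\frac MN.\tag{8}$$

Let $\bar F_m$ be the population risk on mode $m$, divided by $d$. Suppose first that $|z_m-\mu_m|\le\gamma/4$. Then $|z_j-\mu_m|\ge3\gamma/4$ for $j\ne m$, so a fresh input $y$ from mode $m$ satisfies
$$|y-z_j|^2-|y-z_m|^2\ge\gamma^2/2+2\langle y-\mu_m,z_m-z_j\rangle.$$
The last term is a centered Gaussian of variance $O(1/d)$. Except with probability $\mathrm{negl}$, all these margins therefore exceed $\gamma^2/4$, in which case $\bar z=z_m+\mathrm{negl}$. The prototypes are bounded, so Cauchy–Schwarz gives
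$$\bar F_m=J+\tfrac V2|z_m-\mu_m|^2+\mathrm{negl}.\tag{9}$$
If instead $|z_m-\mu_m|>\gamma/4$, boundedness alone gives $\bar F_m=O(1)=O(|z_m-\mu_m|^2)$.

By (6), (iv) and Lemma 1(a), $|z_m-\mu_m|^2\le C'/N_m$. In both cases, then, $\bar F_m\le J+C'/N_m$. Average over $m$, subtract (8), and use $M/N\le M^{-1}\sum_mN_m^{-1}$. This proves (2). ∎

## C PROOF OF KEY LEMMAS

### C.1 Proof of Lemma 1

Each of the following bounds fails with probability at most $2e^{-x}$.

- A standard Gaussian has absolute value at most $\sqrt{2x}$.
- $|\chi_k^2-k|\le2\sqrt{kx}+2x$ (Laurent & Massart, 2000, Lemma 1).
- A $d\times T$ standard Gaussian matrix has operator norm at most $\sqrt d+\sqrt T+\sqrt{2x}$ (Vershynin, 2010, Corollary 5.35).

Take $x=C\ell$. The second bound controls the norms in (a), the average $\mathbb E_n|e_{tn}|^2$, and $dN\hat\rho^2/\rho^2\sim\chi^2_{d(N-M)}$.

The first bound gives (b) after conditioning on $(\bar\mu_m,z_m^{(0)})_m$. It gives $\mathbb E_n\langle e_{tn},\xi_n\rangle=O(\Delta)$ after conditioning on the data, which completes (c). It also gives the separation in (a), by projecting $\bar\mu_m-\bar\mu_j$ onto $\mu_m-\mu_j$.

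The third bound, applied to the matrix with columns $\sqrt{N_m}\,\bar e_{tm}/\sigma_t$, gives (d). A union bound over these $O(N^2T)$ events finishes the proof. ∎

### C.2 Proof of Lemma 2

The derivative of $\bar z$ in the $j$th logit is $b_j(z_j-\bar z)$. Put $a_j=b_j\langle r,z_j-\bar z\rangle$, so that $\sum_ja_j=0$. The logits are linear in $v_t$, and the chain rule gives
$$\nabla_tF=\mathbb E_n\Big[\langle r,\bar z-y\rangle+\sum_ja_j\log b_j\Big],\qquad p_m\nabla_mF=\mathbb E_{t,n}\Big[v_tb_mr+\frac{dv_t^2}{\sigma_t^2}a_m(y-z_m)\Big].\tag{10}$$

**Attention is correct on $\Omega$.** Let all $u_j\in\mathcal U$, and let $j\ne m=Y_n$. Lemma 1(a) gives $|\bar\mu_m-\bar\mu_j|\ge\sqrt2-\gamma=2r_1+\gamma$. Hence $|z_m-z_j|\ge\gamma$. By Lemma 1(b) and the definition of $\mathcal U$,
$$\begin{aligned}|y-z_j|^2-|y-z_m|^2&=|\bar\mu_m-z_j|^2-|u_m|^2+2\langle\xi_n+e_{tn},z_m-z_j\rangle\\&\ge(r_1+\gamma)^2-r_1^2-16\tau\ \ge\ \gamma^2/2.\end{aligned}\tag{11}$$
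On $\Omega$ we have $v_t\ge\underline v$. So the wrong weights, the vector $\bar z-z_{Y_n}$, and all $a_j$ are $\mathrm{negl}$, while $|\log b_j|\le Cd$. Setting $b_j=\mathbf 1\{j=Y_n\}$ and deleting the $a_j$ terms in (10) gives exactly $\nabla H$. This proves the approximation claims.

**$\Omega$ is invariant.** Put $B_t=\sigma_t^2+\hat\rho^2+U$. Take the step constants small enough that $h_tB_t\le1$ and $k_mV\le1$. The last term of $\nabla_tH$ in (5) has size at most $3\tau\le\sigma_t^2/4$. Thus (5) and Lemma 1(c) give
$$\begin{aligned}v_t^+&=(1-h_tB_t)v_t+h_t\sigma_t^2(1+\vartheta_t),&&|\vartheta_t|\le\tfrac12,\\ u_m^+&=(1-k_mV)u_m+k_mV\,\tilde w_m,&&\tilde w_m=-(w_m+\mathrm{negl})/V.\end{aligned}\tag{12}$$
Since $B_t\ge\sigma_t^2$, the first line gives $v_t^+\in[\underline v,2]$.

By Lemma 1(a), $\mathcal U$ contains a ball of radius $c$ about $0$. Also $|\tilde w_m|\le C'\kappa_m\le c$ for large $C_*$. So $u_m^+$ is a convex combination of two points of $\mathcal U$. Iterating the second line from a point of $\Omega$ gives (6).

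**The first iterate lies in $\Omega$.** At initialization, Lemma 1 gives $\langle r,z_j\rangle=O(\omega)$, so $|a_j|\le C\omega b_j$. Since $\sum_jb_j|\log b_j|\le\log M$, formula (10) gives
$$\nabla_tF=-\sigma_t^2+O(\omega\log2M).$$
By (3), $v_t^{(1)}=h_t\sigma_t^2+O(C_*^{-1/2})\in[\underline v,2]$.

By (10) and (vi), each prototype moves by at most
$$C\eta_z(\omega+d\omega^3)\le CM\ell^{3/2}/\sqrt d\le CC_*^{-1/2}.$$
By Lemma 1(a),(b), $\mathcal U$ contains a ball of radius $c$ about $u_m^{(0)}$. Hence $u_m^{(1)}\in\mathcal U$. ∎

### C.3 Proof of Lemma 3

The residual in $H$ is $(1-v_t)e_{tn}+v_t(u_{Y_n}-\xi_n)$, which is bounded on $\Omega$. In a direction $(\dot v,\dot u)$, its first derivative is $O(|\dot v_t|+|\dot u_{Y_n}|)$ and its second is $2\dot v_t\dot u_{Y_n}$. Hence $|\ddot H|\le C\|(\dot v,\dot u)\|_*^2$.

Let $G=\|\nabla H\|_*$. Each $q_t$ is quadratic with $q_t''\ge c$. By (4), (5) and Lemma 1(d),
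$$\begin{aligned}H-Q&=\mathbb E_t\frac{q_t'(v_t)^2}{2q_t''}+\sum_mp_m\langle\nabla_mH,u_m\rangle-\frac{VU}2\\&\le C(G^2+U^2+\kappa^2U)+G\sqrt U-\frac{VU}2.\end{aligned}$$
From $Vu_m=\nabla_mH-w_m$ we get $U\le C'(G^2+\kappa^2)$. Since $U\le1$, it follows that $U^2\le C'(G^2+\kappa^2U)$. Also $G\sqrt U\le G^2/V+VU/4$. Therefore
$$H-Q\le C'G^2+(C'\kappa^2-\underline v^2/4)\,U\le C'G^2$$
for large $C_*$. ∎

## D PROOF OF THE PROPOSITIONS

### D.1 Proof of Proposition 1

(a) Include the noise expectation in $\mathbb E_n$, and remove the $e_{tn}$ from $\mathcal Z$. Then $\bar e_{tm}=0$, so Lemma 1(d) holds with $\kappa_m^2=1/(dN_m)$. This is small without (v). Bounds on individual noise vectors were used in three places.

- At any fixed parameter with all $u_j\in\mathcal U$, the margin (11) now fails with probability $\mathrm{negl}$. The integrands in $F$ and (10) have second moments polynomial in $d$, so this event contributes $\mathrm{negl}$.
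- In the first iteration, $\max_j|\langle r,z_j\rangle|$ has $L^2$ norm $O(\omega)$, because $\ell\ge\log2M$. Cauchy–Schwarz gives the same estimates.
- The Hessian bound needs only $\mathbb E|e_{tn}|^2\le C$.

(b) Condition (vi) was used only for the first prototype update. If $v_t\ge0$, then (11) gives $b_j\le e^{-cdv_t}$ for $j\ne Y_n$. For such $j$, both $v_tb_j$ and $dv_t^2|a_j|$ are $O(1/d)$. Recall that $a_{Y_n}=-\sum_{j\ne Y_n}a_j$.

By (10), samples from other modes move $z_m$ by $O(\eta_z/d)$, and its own samples move it by $O(k_m(\omega+M/d))$. Both are small by (i). ∎

### D.2 Proof of Proposition 2

In each example, $z_m^{(0)}=\bar\mu_m$, the accuracy $\epsilon$ is a small constant, and $S=d\to\infty$. The step constants may be arbitrarily small. The counts in (a) and (c) have probability $N2^{-N}$, which does not depend on $d$. Taking $\delta$ below half this value contradicts the unconditional statement as well.

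**(a) A prototype overfits its noise and loses its sample.** Take $M=2$, $T=1$, $\rho^2=\sigma_1^2=2$, and a large fixed $N$. Let sample 1 be the only sample of mode 1. Drop the index $t$, and write $y_n=x_0^n+e_n$. Implied constants may depend on the step constants but not on $N$.

As $d\to\infty$, the means, the vectors $x_0^n-\mu_{Y_n}$, and the $e_n$ become orthogonal, with squared norms $1$, $2$ and $2$. We first run the dynamics with this limiting Gram matrix and nearest-prototype attention.

The first iteration gives $v=2h$ and $u=0$. Afterwards, each prototype moves toward the mean of $x_0^n-\beta e_n$ over the samples attending to it, where $\beta=(1-v)/v$. By induction, $v\in[h,2/3]$ and
$$z_1=x_0^1-\beta_1e_1,\qquad |z_2-\mu_2|=O(N^{-1/2}),\qquad v^+=v-h\big(4v-2+O(N^{-1/2})\big),$$
with $0\le\beta_1\le1/h$. Indeed, samples $n\ge2$ are then at squared distance at least $8$ from $z_1$ and $4+O(N^{-1/2})$ from $z_2$, so they attend to $z_2$. It follows that $\beta=1+O(N^{-1/2})$ from iteration $\sqrt N$ on.

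Until sample 1 switches prototype,
$$|y_1-z_1|^2=2(1+\beta_1)^2,\qquad 6+\tfrac2{N-1}\le|y_1-z_2|^2\le6+O(1/N).$$
The coefficient $\beta_1$ moves from $0$ toward $\beta$ at rate $\Theta(1/N)$. So sample 1 switches to $z_2$ at some finite iteration after $\sqrt N$. At each iteration, the difference of the two distances is a nonzero polynomial in $\theta_z$. We exclude ties by avoiding countably many values of $\theta_z$.

After the switch, $z_1$ is frozen. The squared distance from $y_1$ to the target of $z_2$ is
$$\big(1-\tfrac1N\big)^2\big(4+\tfrac2{N-1}\big)+2+\tfrac{4\beta+2\beta^2}N=6+O(N^{-3/2})<6+\tfrac2{N-1}.$$
Balls are convex, so $|y_1-z_2|$ never exceeds its value at the switch. The switch is therefore permanent.

The same holds for finite $d$ with probability tending to one. Continuity covers the finitely many iterations before the switch. After it, the strict inequalities tolerate $o(1)$ errors in the Gram matrix, and the total softmax error is $S\cdot\mathrm{negl}$.

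With one active prototype, $2F\ge\min_v[(1-v)^2A+v^2B]-o(1)$. Here $A=2(1-1/N)$ and $B=A(1+1/N)$ are the limiting sample variances of the $e_n$ and the $x_0^n$. This minimum is $1-\frac1{2N}+O(N^{-2})$, whereas $2\hat R/d\to1-\frac1N+O(N^{-2})$. Thus $L\ge\hat R+d/(8N)$, contradicting (1) when $\epsilon\ll1/N$.

**(b) A negative $\lambda_1^{(0)}$ ejects two prototypes.** Take $M=N=3$ with one sample per mode, so that $\hat R=0$. Let $\rho=1$, $\bar\alpha_t\in[1/3,2/3]$, $\delta=e^{-\sqrt d}$, and let $T$ be a large constant. Conditions (i)–(v) hold. Consider the following event.

- $v_1^{(0)}\in[-2d^{-0.3},-d^{-0.3}]$, and $v_t^{(0)}\in[d^{-1/2},2d^{-1/2}]$ for $t>1$.
- Inner products of samples are within $O(d^{-1/2})$ of their means. Those involving noises are within $d^{-0.4}$ of their means.
- At $t=1$, sample 3 has $\log(b_1/b_2)\in[1,2]$. For each other sample, the two wrong logits differ by at least $d^{0.1}$.

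Given such data and $v^{(0)}$, the three logit differences are independent Gaussians with mean $O(d^{0.2})$ and standard deviation $\Theta(d^{0.2})$. The last item therefore has probability at least $cd^{-0.2}$. The noise bounds fail with probability at most $Ce^{-cd^{0.2}}$. So the whole event has probability $e^{-O(d^{0.4})}\gg\delta$.

For $(t,n)=(1,3)$,
$$\langle r,z_1-z_2\rangle=v_1\big(2(b_1-b_2)+o(1)\big),$$
so $|a_1|,|a_2|\asymp d^{-0.3}$. Every other $a_j$, for every pair $(t,n)$, is smaller than any power of $1/d$. By (10), the first iteration gives $|z_1|,|z_2|\asymp d^{0.1}$, $z_3=x_0^3+o(1)$, and $v_t=h_t\sigma_t^2+o(1)$.

As long as $z_3$ is bounded and $v_t\in[\underline v,2]$, every sample attends to $z_3$ up to $\mathrm{negl}$. The dynamics are then (12) with the three samples pooled into one mode. The invariance argument following (12), with radius $2$ in place of $r_1$, preserves these bounds. With one active prototype,
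$$F\ge\tfrac13\mathbb E_t\min_v\big[(1-v)^2\sigma_t^2+2v^2\big]-o(1)\ge c,$$
which contradicts (1).

**(c) A rare mode keeps the gap large.** Take $M=2$, $N_1=1$, $N_2=N-1$, $r_0=0$, $\rho=\gamma/8$, and a large constant $T$. Since $|\bar\mu_1-\mu_1|\to\rho$, bound (6) gives $|z_1-\mu_1|\in[\rho/2,2\rho]$.

By (9), $\bar F_1\ge\phi(\rho^2)+\underline v^2\rho^2/8-\mathrm{negl}$. Also $\bar F_2\ge\phi(\rho^2)$, and $F\le\phi(\rho^2)+o(1)$ by (7). The gap is therefore at least $c'd$ for every $N$, so it is not $O(d/N)$. ∎
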